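\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\p}{\mathbf p}
\newcommand{\z}{\mathbf z}
\newcommand{\cC}{\mathcal C}
\newcommand{\cD}{\mathcal D}

\begin{document}

\title{The Worst-Case Cooling Constant of Annealed Gibbs Power Control in Planar Networks with Bounded Power and a Minimum Link Length}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Zhou, Wu and Ying select transmit powers and coding-modulation schemes by Gibbs sampling at temperature $K_0/\log(2+t)$. For $n$ links, their analysis takes a cooling constant $K_0$ that can be of order $n^2$. We determine, up to a constant factor, the smallest $K_0$ that guarantees convergence in the plane. We assume a path-loss exponent $\kappa>2$, one link per transmitter, powers and queue weights bounded above, and link lengths and noise bounded below. Link positions are arbitrary. When the neighborhood radius $R$ lies between a large constant and $\sqrt n$, the answer is $\sqrt n\,R^{4/\kappa-1}$ for $\kappa<4$, $\sqrt n\log R$ for $\kappa=4$, and $\sqrt n$ for $\kappa>4$. A larger radius adds $n^{2/\kappa}\log(R/\sqrt n)$, until the total reaches order $n$. The lower bound holds for every finite rate table. The same quantity determines the order of the best worst-case exponent with which any nonincreasing temperature schedule reduces the failure probability as the running time grows.
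\end{abstract}

\section{Introduction}
A wireless network attains its full capacity region if it repeatedly maximizes the queue-weighted sum of its link rates \cite{TE}. This maximization is hard to distribute, and Markov chain sampling has become a standard substitute, both for scheduling \cite{JW,NTS} and for power control \cite{QZC}. Zhou, Wu and Ying \cite{ZWY} brought the method to a model with continuous powers, finitely many rates, and interference measured by the signal-to-interference-and-noise ratio (SINR). Their algorithm accounts exactly for the interference inside a neighborhood and lowers the temperature as $K_0/\log(2+t)$. Their convergence theorem takes $K_0=2n\Delta$, where $n$ is the number of links and the range $\Delta$ of the objective can itself be of order $n$. They leave open how to choose the neighborhood size and the running time.

One line of earlier work treats annealing in general. The constant of order $n\Delta$ goes back to Geman and Geman \cite{GG}. On finite state spaces, Hajek \cite{Haj} identified the critical cooling constant with the depth of the deepest suboptimal local optimum, Holley and Stroock \cite{HS} related barriers to spectral gaps, and Catoni \cite{Cat} found the best convergence exponent over all schedules. These results suggest that $K_0=O(\Delta)$ should suffice, but they do not say how deep the local optima of a wireless network are.

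A second line answers that question for conflict graphs. On square grids the barrier has order $\sqrt n$ \cite{NZB}, and Marin \cite{Mar} proved a corresponding mixing-time upper bound for all disk graphs. The upper bound uses a separator whose removal disconnects the graph. Under SINR interference the two sides of a thin separator still interact, and an arbitrarily small increase in interference can cost a link its whole rate. Signal strengthening \cite{GHW} and conflict-graph approximations \cite{HT} give up at least a constant factor of the objective, so they do not yield a sublinear barrier. We know of no earlier tight barrier estimate for the SINR model.

This paper gives one for planar networks with path-loss exponent $\kappa>2$ and one link per transmitter. Powers and queue weights are bounded above, and link lengths and noise are bounded below. For a neighborhood radius $R$, put
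\begin{align*}
\Psi(n,R)&=\sqrt n\int_1^R \min\{y,\sqrt n\}^{4/\kappa-1}\,\frac{dy}{y},\\
\Phi(n,R)&=\min\{n,\Psi(n,R)\}.
\end{align*}
For $2\le R\le\sqrt n$,
\[
\Phi(n,R)\asymp\begin{cases}
\sqrt n\,R^{4/\kappa-1},&2<\kappa<4,\\
\sqrt n\,\log R,&\kappa=4,\\
\sqrt n,&\kappa>4,
\end{cases}
\]
and for $R>\sqrt n$,
\begin{equation}\label{eq:split}
\Psi(n,R)=\Psi(n,\sqrt n)+n^{2/\kappa}\log(R/\sqrt n).
\end{equation}
Our results, for $n$ and $R$ above fixed constants, are as follows.
\begin{itemize}
\item A cooling constant $O(\Phi)$ suffices for every such network. No SINR margin or extra power is needed. The main tool is a separator theorem in which a few well-placed links lower their power and thereby cancel the effect of all interference across a cut.
\item A cooling constant $\Omega(\Phi)$ is necessary in the worst case, for every finite rate table, when the power penalty in the objective is small. At the exponent $\kappa=3.5$ simulated in \cite{ZWY}, the critical order is thus $\sqrt n\,R^{1/7}$ for $R\le\sqrt n$, which reaches $n^{4/7}$. Without truncation of the interference it is $n$.
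\item Other schedules do not remove the obstacle. For $\delta$ up to a small multiple of $\Phi$, the worst-case probability of missing the optimum by $\delta$ after $T$ slots can be made to decay as $T^{-\Theta(\delta/\Phi)}$ when $T\to\infty$. No nonincreasing schedule has an exponent of larger order.
\end{itemize}

\section{System Model}
We use the model of \cite{ZWY} with geometric gains. Link $i$ has its own transmitter at $a_i\in\mathbb R^2$, a receiver at $b_i$, a queue length $q_i$, and a power $p_i\in[0,p_i^{\max}]$. No receiver is located at a transmitter. The gain threshold $\alpha$ of \cite{ZWY} corresponds to the radius $R=\alpha^{-1/\kappa}$, and we allow $R=\infty$. Set
\[
g_{ji}=|a_j-b_i|^{-\kappa}\ \text{ if }|a_j-b_i|\le R,
\]
and $g_{ji}=0$ otherwise. The virtual SINR of link $i$ is
\[
\frac{p_ig_{ii}}{\hat n_i+\sum_{j\ne i}p_jg_{ji}},
\]
where $\hat n_i$ is the thermal noise plus an upper bound on the interference from non-neighbors.

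The rate table has finitely many thresholds $0<\gamma_1<\gamma_2<\cdots$, with rates increasing from $1$ to $r_{\max}$. The rate $r_i(\p)$ belongs to the largest threshold that the virtual SINR meets, and is zero if none is met. Call $\nu_i=\gamma_1\hat n_i$ the \emph{floor} of link $i$. The link is \emph{successful} if its rate is positive, that is, if
\begin{equation}\label{eq:succ}
p_ig_{ii}\ge\nu_i+\gamma_1\sum_{j\ne i}p_jg_{ji}.
\end{equation}

Fix $P\ge5$. Let $\mathcal N(n,R)$ be the class of networks with at most $n$ links and
\[
|a_i-b_i|\ge1,\quad \nu_i\ge1,\quad 0<p_i^{\max}\le P,\quad 0\le q_i\le1.
\]
Longer queues only rescale the objective and the temperature. The positive constants $c,C,n_0,R_0$ depend only on $\kappa$, $P$ and the rate table, and $c,C$ may change from line to line. We assume $R\ge R_0$ throughout and write $\Phi=\Phi(n,R)$.

On $\mathcal P=\prod_i[0,p_i^{\max}]$, the objective is
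\[
U(\p)=V(\p)-\epsilon\sum_ip_i,\qquad V(\p)=\sum_iq_ir_i(\p),
\]
with $\epsilon\ge0$. Let $\lambda$ be the uniform probability measure on $\mathcal P$. All densities are relative to $\lambda$. Let $\Delta=\sup U-\inf U$, and let $U^*$ be the essential supremum of $U$. This is the appropriate target, since a sampler with densities cannot find a null set.

\section{Algorithm}
\subsection{The Annealed Gibbs Sampler}
Let $\pi_K=e^{U/K}/Z_K$, where $Z_K=\int e^{U/K}d\lambda$. Queues are held fixed during slots $t=1,\dots,T$. In slot $t$ a decision set $\cD_t$ is drawn, and each $i\in\cD_t$ resamples $p_i$ from its conditional law under $\pi_{K_t}$ given the other powers. The schedule of \cite{ZWY} is
\begin{equation}\label{eq:log}
K_t=K_0/\log(2+t).
\end{equation}

We use three properties of the contention procedure of \cite{ZWY}. The decision sets are i.i.d.\ and are generated independently of the powers. Each link is selected with positive probability. No receiver lies within distance $R$ of two selected transmitters. By the last property, each rate depends on at most one selected power. The updates in a slot therefore commute and may be performed one after another.

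Given the past, each update has a density between $e^{-\Delta/K_t}$ and $e^{\Delta/K_t}$ relative to the uniform law on its interval. Suppose the temperature is nonincreasing, and condition on decision sets $\cD_1,\dots,\cD_t$ that cover all links. Considering the last update of each link shows that $\p(t)$ has a density $f_t$ with
\begin{equation}\label{eq:dens}
e^{-n\Delta/K_t}\le f_t\le e^{n\Delta/K_t}.
\end{equation}
We measure performance by
\[
\mathrm{Err}(T,\delta)=\Pr\{U(\p(T))<U^*-\delta\}.
\]

\subsection{Analysis}
The exponent $2/\kappa$ has a simple origin. A group of $m$ transmitters at distance $x$ causes as much interference as one transmitter at distance $xm^{-1/\kappa}$. Hence a square of side $x$ can absorb this interference by giving up one link in each of about $m^{2/\kappa}$ subsquares. Our first lemma applies this trade at every distance from a cut. Call $\z$ a \emph{mixture} of $\p$ and $\p'$ if $z_j\in\{p_j,p_j',p_j/2,p_j'/2\}$ for all $j$.

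\begin{lemma}\label{lem:path}
There is $H=C\Phi$ with the following property. In every network of $\mathcal N(n,R)$, any $\p,\p'\in\mathcal P$ are joined by a finite path of mixtures that changes one coordinate at a time. For each $\z$ on this path there is a mixture $\bar\z$ with
\[
U(\z)+U(\bar\z)\ge U(\p)+U(\p')-H.
\]
\end{lemma}
\begin{proof}
See Appendix \ref{app:path}. The random square used there comes from the theory of geometric separators \cite{MTTV,SW,HP}. The new step is the compensation of the interference across it.
\end{proof}

\begin{thm}\label{thm:upper}
Use schedule \eqref{eq:log} with $K_0\ge4H$. For every network of $\mathcal N(n,R)$, every $\epsilon\ge0$, every initial configuration and every $\delta>0$,
\[
\mathrm{Err}(T,\delta)=O\big(T^{-\delta/(4K_0)}\big)\quad\text{as }T\to\infty.
\]
The implied constant may depend on everything except $T$.
\end{thm}
\begin{proof}
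See Appendix \ref{app:upper}. We combine the complementary-state method for canonical paths \cite{JS,BKMP} with the spectral approach of \cite{HS}.
\end{proof}

For the converse we need sets that the sampler rarely leaves.

\begin{definition}
Let $\lambda(\cC)>0$, and let $U_\cC$ be the essential supremum of $U$ on $\cC$. We call $\cC$ a \emph{trap of depth $h>0$} if $U(\p)\le U_\cC-h$ whenever $\p\notin\cC$ differs from a point of $\cC$ in one coordinate. Its \emph{gap} is $U^*-U_\cC$.
\end{definition}

\begin{lemma}\label{lem:trap}
Suppose there is a trap of depth $h$ and gap $2\delta>0$.
\begin{enumerate}
\item[(a)] Under \eqref{eq:log} with $K_0<h/2$, every initial configuration has $\liminf_T\mathrm{Err}(T,\delta)>0$.
\item[(b)] Let $\p(0)$ have law $\lambda$. There are $a>0$ and $T_0$ such that $\mathrm{Err}(T,\delta)\ge aT^{-6\delta/h}$ for all $T\ge T_0$ and all schedules $K_1\ge\dots\ge K_T>0$.
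\end{enumerate}
\end{lemma}
\begin{proof}
See Appendix \ref{app:trap}. These are counterparts, with weaker constants, of the finite-state lower bounds of \cite{Haj,Cat}. Our state space is continuous and $U$ is discontinuous, so we argue directly with the free energy, a functional used for annealing in \cite{Mic}.
\end{proof}

\begin{thm}\label{thm:lower}
Let $n\ge n_0$, $0\le\epsilon\le c/\sqrt n$ and $0<\delta\le c\Phi$. Some network of $\mathcal N(n,R)$ has both of the following properties.
\begin{enumerate}
\item[(a)] Under \eqref{eq:log} with $K_0\le c\Phi$, every initial configuration has $\liminf_T\mathrm{Err}(T,\delta)>0$.
\item[(b)] Let $\p(0)$ have law $\lambda$. There are $a>0$ and $T_0$ such that $\mathrm{Err}(T,\delta)\ge aT^{-C\delta/\Phi}$ for all $T\ge T_0$ and all schedules $K_1\ge\dots\ge K_T>0$.
\end{enumerate}
\end{thm}
\begin{proof}
The networks are built in Section \ref{sec:con}, and the proof is completed in Appendix \ref{app:lower}.
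\end{proof}

Together, Theorems \ref{thm:upper} and \ref{thm:lower} show that the critical cooling constant of the class $\mathcal N(n,R)$ is $\Theta(\Phi(n,R))$.

\emph{Remark 1:} Theorem 2 of \cite{ZWY} freezes the temperature after finitely many slots and then lets time tend to infinity. A frozen chain is ergodic for every $K_0$, so the value of $K_0$ matters for convergence only under the unfrozen schedule \eqref{eq:log} that the algorithm runs. Part (b) of Theorem \ref{thm:lower} also covers frozen schedules and schedules tuned to $T$.

\emph{Remark 2:} The link-selection rule of \cite{ZWY} lets a transmitter move to another outgoing link only when its power is exactly zero. A draw from a density is almost surely nonzero. This is why we take one link per transmitter.

\section{Constructions}\label{sec:con}
Let $\tau=\min\{1/4,\gamma_1,(\gamma_2/\gamma_1-1)/2\}$, omitting the last entry if there is only one rate. Both networks use unit-length links of two types.
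\begin{itemize}
\item A \emph{marginal} link has power limit $2$, floor in $[2-\tau,2)$, and queue length $1/2$.
\item A \emph{loud} link has power limit $4+\tau$, floor $4$, and queue length $\eta\in[0,1]$. It is \emph{on} if its power is at least $4$, which is necessary for success.
\end{itemize}
No SINR exceeds $(1+\tau)\gamma_1$, so all rates are $0$ or $1$. We call a type \emph{feasible} if all its links satisfy \eqref{eq:succ} strictly when they use full power and the other type is silent.

Let $L$ be the largest power of two with $2L^2\le n$, and let $d\ge2$ be a large constant. Both networks have one loud link for each \emph{site} $v\in\{1,\dots,L\}^2$, from $dv$ to $dv-(1,0)$. Distinct transmitter positions will be at least $d$ apart. Thus the interference at a receiver from all positions except that of its own transmitter is at most $Cd^{-\kappa}$, and we choose $d$ to make this less than $\tau/\gamma_1$. It follows that the loud type is feasible. It also follows that each $\hat n_i$ is the sum of a positive thermal noise and a valid bound on non-neighbor interference.

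\subsection{A Grid Network}
At each site $v$ add a marginal link from $dv$ to $dv+(1,0)$. For $u\ne v$, let $G_{vu}$ be $\gamma_1$ times the truncated gain from $du$ to its receiver, and let $G_{vv}=0$. Its floor is
\begin{equation}\label{eq:floor}
\nu_v=2-2\sum_uG_{vu}-\sigma,
\end{equation}
where $\sigma>0$ has order $\min\{R,\sqrt n\}^{2-\kappa}$ and is specified in Appendix \ref{app:grid}. The marginal type is feasible. Since $4\gamma_1>\tau$, a marginal link fails whenever the loud link at its site is on. The next lemma shows that many further links fail, however the powers are adjusted.

\begin{lemma}\label{lem:grid}
There is $h_0$ with $c\,\Psi(n,\min\{R,\sqrt n\})\le h_0\le L^2$ such that, whenever exactly $L^2/2$ loud links are on, at most $L^2/2-h_0$ marginal links are successful.
\end{lemma}
\begin{proof}
See Appendix \ref{app:grid}.
\end{proof}

\subsection{A Clustered Network}
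For large $R$ we place the marginal links far from the loud ones. Let $c_0\in(0,1)$ be a small constant, and put
\begin{gather*}
x_j=4^j\cdot2dL,\qquad s=\lfloor c_0L^{2/\kappa}\rfloor,\\
J=\min\Big\{\Big\lfloor\log_4\frac{R}{6dL}\Big\rfloor,\Big\lfloor\frac{c_0L^2}{s^2}\Big\rfloor\Big\}.
\end{gather*}
For $1\le j\le J$, cluster $j$ has transmitters at $(x_j,0)+(x_j/s)u$ for $u\in\{0,\dots,s-1\}^2$. Each receiver is one unit to the right of its transmitter. The floor in cluster $j$ is
\[
2-\tfrac12\gamma_1L^2(3x_j)^{-\kappa}.
\]

\begin{lemma}\label{lem:cluster}
Let $R\ge C\sqrt n$. The number $h_0=Js^2$ of marginal links satisfies
\[
c\min\{n,\,n^{2/\kappa}\log(R/\sqrt n)\}\le h_0\le L^2.
\]
The marginal type is feasible, but all marginal links fail whenever $L^2/4$ loud links are on.
\end{lemma}
\begin{proof}
See Appendix \ref{app:cluster}.
\end{proof}

\section{Discussion and Conclusion}
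In \cite{ZWY} the neighborhood size trades accuracy against signaling and computation. Our results show that it also affects the speed of annealing. For $\kappa<4$ the worst-case cooling constant grows as a power of the radius, up to radius $\sqrt n$. For $\kappa>4$ it keeps the conflict-graph order $\sqrt n$ for every radius polynomial in $n$. As for the running time, reaching accuracy $\delta\le c\Phi$ with failure probability $\zeta\to0$ takes $\zeta^{-\Theta(\Phi/\delta)}$ slots in the worst case.

These statements concern the worst case and the limit $T\to\infty$. The examples have small SINR slack, and the prefactors depend on the network. They do not rule out fast coarse approximation, and we make no claim about queue stability. The tight order without a minimum link length remains open.

To conclude, for the planar class $\mathcal N(n,R)$ the cooling constant $2n\Delta$ can be lowered to order $\Phi(n,R)$, and no further.

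\appendices
\section{Proof of Lemma \ref{lem:path}}\label{app:path}
Let $S$ and $S'$ be the sets of successful links under $\p$ and $\p'$, and let $X=S\cup S'$. By \eqref{eq:succ}, a successful link has power at least $1$, length at most $\ell=P^{1/\kappa}$, and interference at most $P/\gamma_1$. Take $R_0\ge\ell+2$. Two links of $S$ with transmitters in one unit square cause each other interference at least $(\ell+2)^{-\kappa}$, and the same holds for $S'$. Hence, for $x\ge1$, every square $Q$ of side $x$ satisfies
\begin{equation}\label{eq:pack}
|\{i\in X:a_i\in Q\}|\le C_0x^2
\end{equation}
for a constant $C_0$. All squares are axis-parallel.

Say that $\varphi:X\to[0,\infty)$ has \emph{cost at most $N$} if every $B\subseteq X$ has a subset $M$ with $|M|\le N$ and
\[
\sum_{j\in M}g_{ji}\ge\varphi(i)\quad\text{for all }i\in B\setminus M.
\]
Cost is monotone in $\varphi$ and is at most the size of the support. It is also subadditive: choose $M_1\subseteq B$ for the first function, and then $M_2\subseteq B\setminus M_1$ for the second.

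\begin{lemma}\label{lem:tile}
There is a constant $x_*\ge2\ell$ such that, if $Q$ is a square of side $x\in[x_*,2R]$ and $1\le m\le25C_0x^2$, then $i\mapsto mx^{-\kappa}\mathbf 1\{a_i\in Q\}$ has cost at most $Cm^{2/\kappa}$.
\end{lemma}
\begin{proof}
Put $\rho=xm^{-1/\kappa}$. Since $\rho\ge cx^{1-2/\kappa}$, we have $\rho\ge4\ell$ for large $x_*$. Divide $Q$ into $\lceil8m^{1/\kappa}\rceil^2$ equal subsquares. From each subsquare containing a transmitter of $B$, put one such link in $M$. If $i\in B\setminus M$ and $a_i\in Q$, the link $j$ chosen in its subsquare has
\[
|a_j-b_i|\le\sqrt2\rho/8+\ell\le\rho/2\le R.
\]
Therefore $g_{ji}\ge\rho^{-\kappa}=mx^{-\kappa}$.
\end{proof}

For disjoint $Y_1,Y_2\subseteq X$ and $i\in Y_1\cup Y_2$, let $\varphi_{Y_1,Y_2}(i)$ be the sum of $g_{ji}$ over the links $j$ in the part not containing $i$. Set it to zero for other $i$.

\begin{lemma}\label{lem:sep}
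Let $R<\infty$. Every $Y\subseteq X$ with $m=|Y|\ge2$ has a partition into $Y_1,Y_2$, each of size at most $19m/20$, such that $\varphi_{Y_1,Y_2}$ has cost at most $C\Psi(m,R)$.
\end{lemma}
\begin{proof}
For bounded $m$, split as evenly as possible and bound the cost by $m$. Otherwise, take a smallest closed square containing at least $m/20$ transmitters of $Y$. Let $o$ be its center and $D$ its side. By \eqref{eq:pack}, $D\ge c\sqrt m$. The concentric square of side $2D$ is covered by nine squares of side $2D/3$, so it contains fewer than $9m/20$ transmitters of $Y$.

Choose $\varrho$ uniformly in $[D/2,D]$, and set
\[
Y_1=\{j\in Y:\|a_j-o\|_\infty\le\varrho\},\qquad Y_2=Y\setminus Y_1.
\]
The size bounds hold for every $\varrho$. Let $N(x)$ count the $j\in Y$ with $|\|a_j-o\|_\infty-\varrho|\le x$. Then
\[
\mathbb E N(x)\le m\min\{1,4x/D\}.
\]
If $i$ and $j$ lie in different parts and $\|a_i-a_j\|_\infty\le x$, both are counted by $N(x)$.

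Let $w=C'D/\sqrt m$, with the constant $C'\ge1$ chosen so that $w\ge x_*$. Split the terms $g_{ji}$ of $\varphi_{Y_1,Y_2}$ according to the distance $\|a_i-a_j\|_\infty$. The terms at distance at most $w$ are supported on $N(w)$ links, and $\mathbb EN(w)\le C\sqrt m$.

Now fix $x=2^kw$ with $k\ge0$, and consider the pairs at distance in $(x,2x]$. They have $|a_j-b_i|\ge x/2$. Hence $g_{ji}\le2^\kappa x^{-\kappa}$, and $g_{ji}=0$ unless $x\le2R$. Tile the plane with half-open squares of side $x$. For a tile $Q$, let $m_Q$ count the links $j$ that form such a pair with some $i$ having $a_i\in Q$. Their transmitters lie in the $5\times5$ block of tiles around $Q$, so
\[
m_Q\le25C_0x^2,\qquad\sum_Qm_Q\le25N(2x).
\]
A tile with $m_Q>0$ comes within distance $2x$ of the boundary of the cutting square. There are at most $C/\theta$ such tiles, where $\theta=\min\{1,x/D\}$. By Lemma \ref{lem:tile}, subadditivity and H\"older's inequality, these pairs have cost at most
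\[
C\sum_Qm_Q^{2/\kappa}\le C\theta^{2/\kappa-1}N(2x)^{2/\kappa}.
\]
By Jensen's inequality, the expectation of the right side is at most
\[
Cm^{2/\kappa}\theta^{4/\kappa-1}=C\sqrt m\min\{y,\sqrt m\}^{4/\kappa-1},
\]
where $y=x\sqrt m/D=C'2^k$. The condition $x\le2R$ gives $1\le y\le CR$. The last expression changes by a factor of at most $2$ on any interval $[y,2y]$, so its sum over $k$ is at most $C\Psi(m,R)$. Also $\sqrt m\le C\Psi(m,R)$. Some $\varrho$ does no worse than the expectation of the total.
\end{proof}

Apply Lemma \ref{lem:sep} recursively, and order $X$ by always listing $Y_1$ before $Y_2$. An initial segment $A$ of this order splits at most one set at each depth of the recursion. Every pair separated by $A$ is separated by the partition of one of these sets. A set at depth $k$ has size at most $(19/20)^kn$, and the definition of $\Psi$ gives
\[
\Psi(m,R)\le(m/n)^{\min\{1/2,\,2/\kappa\}}\Psi(n,R)\quad(m\le n).
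\]
Summing a geometric series, $2P\varphi_{A,X\setminus A}$ has cost at most $C\Psi(n,R)$. It also has cost at most $n$, for any order and also when $R=\infty$. So its cost is at most $N=C\Phi$.

Apply the definition of cost with $B=S$ and with $B=S'$, and let $M_A$ be the union of the two resulting sets. Then $|M_A|\le2N$, and we may take $M_\emptyset=M_X=\emptyset$. For $M\supseteq M_A$, define $\z=\z(A,M)$ by
\[
z_j=\begin{cases}
p_j',&j\in(S'\cap A)\setminus M,\\
p_j,&j\in(S\setminus A)\setminus M,\\
\min\{p_j,p_j'\}/2,&\text{otherwise}.
\end{cases}
\]
Define $\bar\z$ in the same way with $X\setminus A$ in place of $A$.

The difference $z_j-p_j$ is at most $P$ for $j\in A\setminus M$, at most $-1/2$ for $j\in M\cap S$, and at most $0$ for every other $j$. So for $i\in(S\setminus A)\setminus M$, passing from $\p$ to $\z$ increases the interference by at most
\[
P\varphi_{A,X\setminus A}(i)-\frac12\sum_{j\in M\cap S}g_{ji}\le0.
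\]
Thus $r_i(\z)\ge r_i(\p)$. The same argument applies after exchanging $\p$ with $\p'$, or $A$ with its complement. Consequently
\[
r_i(\z)+r_i(\bar\z)\ge r_i(\p)+r_i(\p')\quad\text{for all }i\notin M.
\]
Since also $z_j+\bar z_j\le p_j+p_j'$, we obtain
\[
U(\z)+U(\bar\z)\ge U(\p)+U(\p')-2r_{\max}|M|.
\]

It remains to build the path. Go from $\p$ to $\z(\emptyset,\emptyset)$ by lowering the powers outside $S$ one at a time. Here $U\ge U(\p)$, and we take $\bar\z=\p'$. For consecutive initial segments $A,A'$, enlarge $M$ one link at a time from $M_A$ to $M_A\cup M_{A'}$, replace $A$ by $A'$, and shrink $M$ one link at a time to $M_{A'}$. Throughout, $|M|\le4N$. The last stage, from $\z(X,\emptyset)$ to $\p'$, mirrors the first. The lemma holds with $H=8r_{\max}N$. \qed

\section{Proof of Theorem \ref{thm:upper}}\label{app:upper}
In this appendix $\Lambda,\Lambda_1,\Lambda_2$ are positive constants that may depend on everything except time and temperature.

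\emph{Spectral gap.} Fix $K$, and let $\Pi_i$ be conditional expectation under $\pi_K$ given all powers except $p_i$. For a bounded measurable $f$, put $w=\sum_i(f-\Pi_if)^2$. If $\z$ and $\z'$ differ only in coordinate $i$, then $\Pi_if(\z)=\Pi_if(\z')$. Hence
\[
(f(\z)-f(\z'))^2\le2w(\z)+2w(\z').
\]

Index the mixtures $\z^\omega(\p,\p')$ by the at most $4^n$ patterns $\omega$ of coordinate choices. Under $\lambda\otimes\lambda$, each $\z^\omega$ has density at most $2^n$. Therefore, for almost every $(\p,\p')$, all mixtures have $U\le U^*$. For such a pair, each $\z$ on the path of Lemma \ref{lem:path} satisfies
\[
\pi_K(\p)\pi_K(\p')\le\Gamma\pi_K(\z),\qquad\Gamma=e^{(U^*+H)/K}/Z_K.
\]
After erasing loops, the path has at most $4^n$ points. By the Cauchy--Schwarz inequality,
\begin{multline*}
\pi_K(\p)\pi_K(\p')(f(\p)-f(\p'))^2\\
\le4^{n+1}\Gamma\sum_\omega\pi_K(\z^\omega)w(\z^\omega).
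\end{multline*}
Integrate, and use $Z_K\ge\lambda\{U>U^*-H\}e^{(U^*-H)/K}$. With norms in $L^2(\pi_K)$, this gives
\[
\mathrm{Var}_{\pi_K}f\le\Lambda e^{2H/K}\sum_i\|f-\Pi_if\|^2.
\]

The transition operator of one slot is the average over $\cD$ of the orthogonal projections $\Pi_\cD=\prod_{i\in\cD}\Pi_i$. It is thus self-adjoint and nonnegative. For each $i$, its Dirichlet form satisfies
\[
\mathbb E\|f-\Pi_\cD f\|^2\ge\Pr(i\in\cD)\|f-\Pi_if\|^2.
\]
So its spectral gap is at least a constant times $e^{-2H/K}$. Since $K_0\ge4H$, the gap is at least $\Lambda_1T^{-1/2}$ in every slot $t\le T$.

\emph{Cooling.} Let $t_1=\lfloor T/2\rfloor$. Except with probability exponentially small in $T$, the first $t_1$ decision sets cover all links. Condition on any such sequence. For $t\ge t_1$, let $f_t$ be the density of $\p(t)$, and put
\[
\chi_t=\int f_t^2/\pi_{K_t}\,d\lambda-1.
\]
By \eqref{eq:dens}, $\chi_{t_1}$ is bounded by a fixed polynomial in $T$. For $t\ge t_1$,
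\[
\pi_{K_t}/\pi_{K_{t+1}}\le e^{\Delta(1/K_{t+1}-1/K_t)}\le1+\Lambda_2/T.
\]
Hence, for $t_1\le t<T$,
\[
\chi_{t+1}\le\Big(1-\frac{\Lambda_1}{\sqrt T}\Big)\Big[\Big(1+\frac{\Lambda_2}{T}\Big)\chi_t+\frac{\Lambda_2}{T}\Big].
\]
Iterating gives $\chi_T=O(T^{-1/2})$.

Finally, $Z_K\ge\lambda\{U>U^*-\delta/2\}e^{(U^*-\delta/2)/K}$. So the set $\{U<U^*-\delta\}$ has probability $O(T^{-\delta/(2K_0)})$ under $\pi_{K_T}$. By the Cauchy--Schwarz inequality, its probability under $f_T$ is at most $\sqrt{1+\chi_T}\cdot O(T^{-\delta/(4K_0)})$. \qed

\section{Proof of Lemma \ref{lem:trap}}\label{app:trap}
Put $u=U_\cC-U$ and $B=\{\p\in\cC:u(\p)\le\min(\delta,h/8)\}$. Then $\lambda(B)>0$.

\emph{Claim.} There is $K_*>0$ with the following property. Start the sampler uniformly on $B$, and use nonincreasing temperatures $K_t\le K_*$ with $\sum_te^{-h/(2K_t)}\le1$. Then it stays in $\cC$ throughout with probability at least $1/2$.

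To prove this, condition on the decision sets and list the single-link updates as $s=1,2,\dots$, with temperatures $K^{(s)}$. Kill the process when it first leaves $\cC$, and let $\beta_s$ be the probability that this happens at update $s$. For a bounded subprobability density $f$, define
\[
\mathcal F_K(f)=\int\big[uf+K(1+f\log f)\big]d\lambda.
\]
This is nondecreasing in $K$, and nonnegative when $f$ is supported on $\cC$. It also equals $K+K\int f\log(f/e^{-u/K})\,d\lambda$. An update at temperature $K$ preserves the measure $e^{-u/K}d\lambda$, so by Jensen's inequality it does not increase $\mathcal F_K$.

After update $s$, the mass $\beta_s$ outside $\cC$ lies where $u\ge h$. Since $\lambda$ is a probability measure, Jensen's inequality gives $\int_{\mathcal P\setminus\cC}f\log f\,d\lambda\ge\beta_s\log\beta_s$. Removing this mass therefore lowers the free energy by at least
\[
h\beta_s+K^{(s)}\beta_s\log\beta_s\ge\frac h2\beta_s-K^{(s)}e^{-h/(2K^{(s)})}.
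\]
Here we used that the minimum of $h\beta/2+K\beta\log\beta$ over $\beta\ge0$ is $-Ke^{-1-h/(2K)}$.

The total decrease cannot exceed the initial free energy, and each slot has at most $n$ updates. Thus
\[
\frac h2\sum_s\beta_s\le\frac h8+K_*\Big(1+\log\frac1{\lambda(B)}+n\Big).
\]
For small $K_*$ the right side is at most $h/4$, which proves the claim. The surviving process has a density, so on survival $U\le U_\cC<U^*-\delta$ almost surely.

(a) The series $\sum_te^{-h/(2K_t)}=\sum_t(2+t)^{-h/(2K_0)}$ converges. Choose $t_0\ge n$ so that the claim applies to the slots after $t_0$. With positive probability all links are updated by time $t_0$. By \eqref{eq:dens}, the law of $\p(t_0)$ then dominates a positive multiple of the uniform law on $B$. The claim gives (a).

(b) The measure $e^{(U-U^*)/K}d\lambda$ is invariant at temperature $K$. Almost everywhere, its density is at most $1$ and is nondecreasing in $K$. Starting from $f_0=1$, induction gives $f_t\ge e^{(U-U^*)/K_t}$ almost everywhere.

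Put $K'=h/(2\log T)$, and choose $T_0\ge2$ so that $K'\le K_*$ for $T\ge T_0$. Let $t_0$ be the last slot with $K_t\ge K'$, or $0$ if there is none. Almost everywhere on $B$,
\[
f_{t_0}\ge e^{-3\delta/K'}=T^{-6\delta/h}.
\]
Each later slot has $e^{-h/(2K_t)}\le1/T$, so the claim applies. Hence $\mathrm{Err}(T,\delta)\ge\frac12\lambda(B)T^{-6\delta/h}$. \qed

\section{Proof of Lemma \ref{lem:grid}}\label{app:grid}
For $z\in\mathbb Z^2$ put $k(z)=\max\{1,|z|\}^{-\kappa}$. One of $|v-u|$ and $|u-u'|$ is at least $|v-u'|/2$, so
\begin{equation}\label{eq:conv}
\sum_uk(v-u)k(u-u')\le C_1k(v-u'),
\end{equation}
where $C_1=2^{\kappa+1}\sum_zk(z)$. Put $\mu=\gamma_1(2/d)^\kappa$, and take $d$ large enough that $\mu C_1\le\tau/8$. We have $G_{vu}\le\mu k(v-u)$ for all $u,v$, and
\begin{equation}\label{eq:Glow}
G_{vu}\ge4^{-\kappa}\mu k(v-u)\quad\text{if }0<|v-u|\le R/(2d).
\end{equation}
Take $R_0\ge6d$. Let $\bar x$ be the largest power of two not exceeding $\min\{L,R/(6d)\}$, so that $\bar x\asymp\min\{R,\sqrt n\}$. Set
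\[
c_1=12^{-\kappa}/8,\qquad\sigma=c_1\mu\bar x^{2-\kappa}.
\]
The floors \eqref{eq:floor} then lie in $[2-\tau,2)$.

Fix a configuration in which the set $W$ of sites whose loud link is on has size $L^2/2$. Let $S$ be the set of sites whose marginal link is successful. It is disjoint from $W$. Let $F$ be the set of remaining sites. We must bound $|F|$ from below.

\emph{Step 1: the effect of power control.} A failed link lets nearby links lower their powers, which helps further links in turn. We show that this cascade gains only a constant factor. Put
\[
\phi(v)=\sigma+2\mu\sum_{u\in F}k(v-u).
\]
By \eqref{eq:conv} and the choice of $d$, we have $G\phi\le\phi/2$.

For $v\in S$, let $e_v\ge0$ be $2$ minus the power of its marginal link, and let $e_v=0$ elsewhere. Let $y_u$ be the total power at site $u$. By \eqref{eq:succ} and \eqref{eq:floor}, for $v\in S$,
\[
e_v\le\sigma+\sum_uG_{vu}(2-y_u).
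\]
The factor $2-y_u$ is at most $e_u$ on $S$, at most $2$ on $F$, and at most $-2$ on $W$. Therefore
\[
e+2G\mathbf 1_W\le\phi+Ge\quad\text{on }S.
\]
The number $\theta=\max_ve_v/\phi(v)$ thus satisfies $\theta\le1+\theta/2$. So $\theta\le2$ and $Ge\le\phi$, and we conclude that
\begin{equation}\label{eq:casc}
G\mathbf 1_W\le\phi\quad\text{on }S.
\end{equation}

\emph{Step 2: many sites are exposed to $W$.} Let $x\in[1,\bar x]$ be a power of two. Divide the grid into $m^2$ blocks of side $x$, where $m=L/x$. Call a block \emph{dense} if at least a quarter of its sites are in $W$, and \emph{sparse} if at least a quarter are outside $W$. Every block is of at least one kind. Since $|W|=L^2/2$, each kind includes at least a third of the blocks.

Call a sparse block \emph{exposed} if it is dense or shares a side with a dense block. A row or column of blocks that contains both kinds contains an exposed block. If every row contains both kinds, there are at least $m$ exposed blocks. Otherwise some row lacks one kind, and all its blocks are of the other. The missing kind occurs in at least $m/3$ columns, and each of these contains an exposed block.

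Choose $\lceil m/3\rceil$ exposed blocks, and let $E_x$ be the set of their sites outside $W$. Then $|E_x|\ge Lx/12$. Each $v\in E_x$ has at least $x^2/4$ sites of $W$ within distance $3x$. By \eqref{eq:Glow}, $(G\mathbf 1_W)_v\ge2c_1\mu x^{2-\kappa}$. If $v\in S$, then \eqref{eq:casc} and $\sigma\le c_1\mu x^{2-\kappa}$ give
\[
\sum_{u\in F}k(v-u)\ge\tfrac12c_1x^{2-\kappa}.
\]
If $v\in F$, the same bound holds because $k(0)=1$. Consequently,
\begin{equation}\label{eq:cover}
\sum_{u\in F}\min\{1,x^{\kappa-2}k(v-u)\}\ge c_1/2\quad(v\in E_x).
\end{equation}

\emph{Step 3: the case $\kappa\ne4$.} Splitting the sum at $|z|=x^{1-2/\kappa}$ shows that
\begin{equation}\label{eq:one}
\sum_{z\in\mathbb Z^2}\min\{1,x^{\kappa-2}k(z)\}\le Cx^{2-4/\kappa}.
\end{equation}
Summing \eqref{eq:cover} over $E_x$ therefore gives $|F|\ge cLx^{4/\kappa-1}$. Take $x=\bar x$ if $\kappa<4$, and $x=1$ if $\kappa>4$.

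\emph{Step 4: the case $\kappa=4$.} Each scale now gives $|F|\ge cL$, and we show that well-separated scales add. Let $\mathcal X$ be the set of numbers $\bar x/256^j$, $j\ge0$, that are at least $\sqrt{\bar x}$. Then $|\mathcal X|\ge c\log(2\bar x)$.

For $x\in\mathcal X$, form $E_x'$ by deleting from $E_x$ every site within distance $\sqrt{\bar x}$ of some $E_y$ with $y\in\mathcal X$ and $y<x$. The set $E_y$ lies in at most $L/y$ blocks of side $y\ge\sqrt{\bar x}$, so it causes at most $9Ly$ deletions. The total number of deletions is at most $9Lx/255$. Hence $|E_x'|\ge Lx/24$, and \eqref{eq:cover} yields
\[
cL|\mathcal X|\le\sum_{u\in F}\sum_{x\in\mathcal X}\frac1x\sum_{v\in E_x'}\min\{1,x^2k(v-u)\}.
\]
Fix $u\in F$. At most one of the sets $E_x'$ comes within distance $\sqrt{\bar x}/2$ of $u$, and its term is at most $C$ by \eqref{eq:one}. Every other term is at most
\[
x\sum_{|z|>\sqrt{\bar x}/2}k(z)\le Cx/\bar x,
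\]
and these have a bounded sum. Therefore $|F|\ge cL\log(2\bar x)$.

In all three cases $|F|\ge h_0:=c\,\Psi(n,\min\{R,\sqrt n\})$. Since $|S|=L^2/2-|F|$, this proves the lemma, including the bound $h_0\le L^2$. \qed

\section{Proof of Lemma \ref{lem:cluster}}\label{app:cluster}
For $n\ge n_0$ we have $s\asymp n^{1/\kappa}$. Both entries in the definition of $J$ are at least $1$ when $R\ge C\sqrt n$. This gives the bounds on $h_0$. The floors lie in $[2-\tau,2)$ for large $d$, because $L^2x_j^{-\kappa}\le d^{-\kappa}$.

Since $s\le L$, the spacing $x_j/s$ is at least $8d$. All nodes of cluster $j$ therefore lie in $[x_j,2x_j]\times[0,x_j]$. Consider a receiver in this cluster. Its own cluster causes interference at most $C(x_j/s)^{-\kappa}$. Every other cluster is at distance at least $x_j/2$. The interference from all marginal links is thus at most
\[
C(s^\kappa+Js^2)x_j^{-\kappa}\le2Cc_0L^2x_j^{-\kappa},
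\]
where $C$ depends only on $\kappa$. For small $c_0$ this is less than $\frac12L^2(3x_j)^{-\kappa}$. So the marginal type is feasible.

Every loud transmitter is within distance $3x_j\le R$ of the receiver. If $L^2/4$ loud links are on, they cause interference at least $L^2(3x_j)^{-\kappa}$. The right side of \eqref{eq:succ} then exceeds the power limit $2$. \qed

\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}
By \eqref{eq:split} and $\Psi(n,\sqrt n)\ge cn^{2/\kappa}$, the grid network has $h_0\ge c\Phi$ when $R<C\sqrt n$. For larger $R$, \eqref{eq:split} shows that one of the two networks has $h_0\ge c\Phi$. Take that network. It has at most $2L^2\le n$ links. Define $w$, $V_0$ and $\bar\eta\le1$ as follows.
\[
\begin{array}{c|ccc}
&w&V_0&\bar\eta\\\hline
\text{grid}&L^2/2&L^2/2&1/2+h_0/(2L^2)\\
\text{clustered}&L^2/4&h_0/2&h_0/L^2
\end{array}
\]
Let $\cC$ be the set of configurations with fewer than $w$ loud links on. A one-coordinate change that leaves $\cC$ produces exactly $w$. For $0\le\eta\le\bar\eta$ we have the following bounds.
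\begin{enumerate}
\item[(i)] If exactly $w$ loud links are on, then $V\le V_0-h_0/4$. This follows from Lemma \ref{lem:grid} or Lemma \ref{lem:cluster}.
\item[(ii)] On $\cC$ we have $V\le V_0+h_0/4$. For the grid, this uses that the two links at a site cannot both succeed.
\item[(iii)] On a subset of $\cC$ of positive measure, $V\ge V_0$, because the marginal type is feasible.
\item[(iv)] If $\eta=\bar\eta$, then $V\ge V_0+h_0/2$ on a set of positive measure, because the loud type is feasible.
\end{enumerate}
Since $h_0\ge c\sqrt n$, the assumption on $\epsilon$ makes the penalty at most $5n\epsilon\le h_0/8$. By (i) and (iii), $\cC$ is a trap of depth $h_0/8$ for every $\eta\in[0,\bar\eta]$.

By (ii) and (iv), its gap is at least $h_0/8$ at $\eta=\bar\eta$. At $\eta=0$ its gap is zero. Indeed, halving all loud powers does not decrease $U$ in that case, and it maps sets of positive measure to subsets of $\cC$ of positive measure. Both $U^*$ and $U_\cC$ are Lipschitz in $\eta$. So for every $0<\delta\le h_0/16$, some $\eta$ makes the gap exactly $2\delta$. Lemma \ref{lem:trap}, with $h=h_0/8\ge c\Phi$, gives both parts of the theorem. \qed

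\end{document}
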